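# The Worst-Case Nash Regret of EXP3 in Potential Games with Positive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether exponential weights approaches Nash equilibrium in potential games at a rate that does not depend on the payoffs. We fix the numbers of players and actions, assume that mean costs are bounded away from zero, and study the *Nash regret*: the expected sum of the equilibrium gaps of the first $T$ mixed strategy profiles. At the regret-optimal step-size $\Theta(1/\sqrt T)$, the worst-case Nash regret is linear in $T$ with full information. It is also linear with bandit feedback and any forced exploration factor $1/T\ll\varepsilon\le1/2$. By contrast, the plain bandit algorithm EXP3, with no exploration, has Nash regret $O(T/\log\log T)$ in every such game, generic or not. If each player's observation noise has a private uniform component, the bound improves to $O(T/\log T)$, and this is tight up to a factor $(\log T)^{o(1)}$. The guarantee comes from the unbounded variance of the bandit estimator, which keeps returning discarded actions to play. Finally, implicit exploration gives Nash regret $\tilde O(T^{7/8})$, with polynomial dependence on the size of the game.

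## 1 Introduction

One justification of Nash equilibrium is that it can be reached by players who know nothing about the game and simply react to their own experience. Potential games [2] are the standard test of this idea. Cohen, Héliou and Mertikopoulos [1] proved that exponential weights converges almost surely to equilibrium in generic potential games, even if players only see their realized payoffs. To do so, they control the variance of the bandit estimator by forcing the players to explore. They leave aside the algorithm without exploration, and their result on exact equilibria under bandit feedback excludes step-sizes of order $1/\sqrt n$.

Such a theorem concerns one game at a time. It does not say how long the players must wait, and the waiting time may depend on payoff differences that they cannot know. This leads to our question:

> *Is there a horizon, independent of the payoffs, after which players who use exponential weights have spent most of their time near equilibrium?*

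The obstacle is inertia. An action that has performed badly for a long time has an exponentially small weight. If the opponents then drift and make it a best response, it needs a comparably long time to recover. We show that this rules out any payoff-independent guarantee when players estimate cumulative costs accurately.

Plain EXP3 does not estimate them accurately. An unplayed action is charged nothing, so its probability grows as long as the other actions incur positive costs. The estimator remains unbiased only because of rare and enormous charges. We show that these charges are just rare enough for a uniform guarantee to hold.

**Paper outline and summary of results.** The table gives the worst-case Nash regret at step-size $\Theta(1/\sqrt T)$, over potential games of fixed size whose mean costs are bounded away from zero. The lower bounds use two-player games whose size is an absolute constant.

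| Feedback | Nash regret | Result |
|---|---|---|
| Full information or semi-bandit | $\Theta(T)$ | Theorem 1 |
| Bandit, forced exploration $1/T\ll\varepsilon\le 1/2$ | $\Theta(T)$ | Theorem 1 |
| Bandit, no exploration, any bounded noise or none | $O(T/\log\log T)$ | Theorem 2 |
| Bandit, no exploration, diffuse noise | $O(T/\log T)$, and at least $T/(\log T)^{1+o(1)}$ | Theorems 3, 4 |
| Bandit, implicit exploration | $O(T^{7/8}\sqrt{\log T})$ | Theorem 5 |

Section 3 contains the negative result and Section 4 the others. The upper bounds need no genericity, and they also cover decreasing step-sizes $\gamma_n\propto n^{-\beta}$ with $1/2\le\beta<1$. They concern the strategies actually used, rather than their time averages, but they do not assert convergence of the last iterate. Complete proofs are in the appendices.

**Related work.** Asymptotic convergence of multiplicative weights in potential games was studied in [3, 4], and with bandit feedback in [1]. Local rates near strict equilibria appear in [1, 5].

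The closest finite-time result is due to Anagnostides, Panageas, Patris and Sandholm [6]. With exact feedback, they show that regularized learning can need $2^{\Omega(m\log m)}$ stages to reach a $1/\mathrm{poly}(m)$-equilibrium of an $m\times m$ potential game. Their exponential upper bound requires lazy, alternating updates. The inertia behind Theorem 1 is the mechanism of [6] and, in zero-sum games, of Cai et al. [7].

Polynomial Nash regret bounds under partial feedback are known for algorithms designed for that purpose [8–11]. For instance, the Frank–Wolfe method of Dong, Wang and Yu [11] has both Nash regret and individual regret $O(T^{4/5})$. To our knowledge, no sublinear bound uniform in the payoffs was known for EXP3 itself.

EXP3 was introduced in [12]. Its version with costs and no exploration has expected regret $O(\sqrt T)$ against any fixed action [13], and its large variance is usually viewed as a defect [14, Ch. 11]. Implicit exploration is due to Kocák et al. [15] and Neu [16]. Audibert and Bubeck [17] showed that *biased* estimates let exponential weights track a changing best action. Our main results concern the unbiased estimator.

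## 2 The setup

### 2.1 Game-theoretic preliminaries

There are $N$ players. Player $i$ has a set $\mathcal A_i$ of $m_i\ge2$ actions and a cost function $\ell_i\colon\prod_j\mathcal A_j\to[0,1]$. We write $M=\sum_im_i$ and extend all functions of action profiles multilinearly to mixed profiles. Put
$$\ell_{ia}(x)=\ell_i(a;x_{-i}),\qquad r_{ia}(x)=\ell_i(x)-\ell_{ia}(x),$$
$$\operatorname{Gap}_i(x)=\max_a r_{ia}(x),\qquad \operatorname{Gap}(x)=\max_i\operatorname{Gap}_i(x).$$
Thus $x$ is a $\delta$-equilibrium if and only if $\operatorname{Gap}(x)\le\delta$.

The game is a *potential game* if there is a function $f$ such that every unilateral deviation changes $f$ and the deviator's cost by the same amount. In that case $\max f-\min f\le N$.

### 2.2 The exponential weights algorithm

Let $\Lambda(y)_a=e^{y_a}/\sum_{a'}e^{y_{a'}}$. The players run the following scheme simultaneously and randomize independently.

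---
**Algorithm 1** Exponential weights

**Require:** deterministic step-sizes $\gamma_n>0$ and exploration factors $\varepsilon_n\in[0,1/2]$; initial scores $Y_i(1)=0$.

At each stage $n=1,\dots,T$, every player $i$:
1. sets $P_i(n)=\Lambda(Y_i(n))$ and $X_i(n)=\varepsilon_n\mathrm{unif}_i+(1-\varepsilon_n)P_i(n)$;
2. draws an action $\alpha_i(n)\sim X_i(n)$;
3. forms an estimate $\hat\ell_i(n)$ of its cost vector;
4. sets $Y_i(n+1)=Y_i(n)-\gamma_n\hat\ell_i(n)$.
---

Let $\mathcal F_n$ be the history before stage $n$, and let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. We consider two kinds of feedback.

With *semi-bandit feedback*, $\hat\ell_i(n)$ is any random vector in $[0,1]^{\mathcal A_i}$ with $\mathbb E_n\hat\ell_{ia}(n)=\ell_{ia}(X(n))$. This includes full information.

With *bandit feedback*, a vector $L(n)\in[0,1]^N$ is drawn from a law that depends only on $\alpha(n)$ and has mean $(\ell_i(\alpha(n)))_i$. Noiseless observations are allowed. Player $i$ sees only $L_i(n)$ and uses
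$$\hat\ell_{ia}(n)=\frac{L_i(n)\,\mathbb 1\{\alpha_i(n)=a\}}{X_{ia}(n)+\lambda\gamma_n}.\tag{2.1}$$
When $\varepsilon_n\equiv0$, we call the algorithm **EXP3** if $\lambda=0$ and **EXP3-IX** if $\lambda=1/2$.

The *Nash regret* is
$$\mathcal R_T=\mathbb E\sum_{n=1}^T\operatorname{Gap}(X(n)).$$
We write
$$\tau=\sum_{n\le T}\gamma_n,\qquad Q=M^3\Big(1+\sum_{n\le T}\gamma_n^2\Big),$$
and we let $\nu$ be a random stage, independent of the play, with $\mathbb P(\nu=n)=\gamma_n/\tau$. The two schedules of interest are:

- **(S1)** $\gamma_n=\gamma_0/\sqrt T$, for which we put $\beta=1/2$;
- **(S2)** $\gamma_n=\gamma_0n^{-\beta}$, with $\beta\in[1/2,1)$.

In both cases $\tau=\Theta(T^{1-\beta})$, $Q=O(\log T)$ and $\mathbb P(\nu=n)\ge(1-\beta)/T$. A bound at stage $\nu$ therefore gives the same bound, up to a constant, for the plain average over stages.

## 3 Learning with semi-bandit feedback or forced exploration

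We first show that accurate estimates allow no uniform guarantee.

**Theorem 1.** *Run Algorithm 1 with (S1), or with (S2) for $\beta>1/2$ and $\gamma_0$ small enough in terms of $\beta$. Suppose that the players use either*

1. *semi-bandit feedback, or*
2. *the estimator (2.1) with $\lambda=0$ and $\sum_{n\le T}\gamma_n^2/\varepsilon_n=o(\tau^2)$.*

*Then there is $c'>0$ such that, for every large $T$, some $10^4\times2$ identical-interest game with costs in $[1/3,4/5]$ has $\mathcal R_T\ge c'T$.*

*Sketch of the proof.* Player 2 has a preference of order $1/\tau$, so its strategy drifts over a constant fraction of the horizon. An action $b$ of player 1 is bad at first and is made optimal by this drift. By then its score deficit is of order $\tau$, and repaying it takes a number of stages of order $T$. See Appendix B. □

Under (S1) with a constant exploration factor, the second condition says that $\varepsilon T\to\infty$. Under (S2), it follows from the condition $\sum_n\gamma_n^2/\varepsilon_n<\infty$ used in [1]. The theorem is consistent with the convergence results of [1], because the game depends on $T$.

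## 4 Payoff-based learning without forced exploration

### 4.1 The model

We now take $\varepsilon_n\equiv0$ and use the following hypotheses.

- **(H1)** *Positive costs:* $\ell_i(\alpha)\ge c>0$ for all $i$ and $\alpha$.
- **(H2)** *Diffuse noise:* for some $\kappa>0$ and all $i$ and $\alpha$, the conditional law of $L_i$ given $L_{-i}$ dominates $\kappa$ times Lebesgue measure on $[0,1]$.

Only Theorem 3 needs (H2). The players can also enforce both hypotheses themselves. Suppose each one replaces its observation, with probability $1/2$, by an independent uniform number in $[0,1]$. The resulting game is still a potential game, its gaps are halved, and $c=1/4$, $\kappa=1/2$.

In Theorems 2, 3 and 5 we assume that
$$\gamma_n\text{ is nonincreasing and }\gamma_1\le c/(2M).\tag{4.1}$$
Under (S1), this holds for all large $T$. The letter $C$ denotes absolute constants.

### 4.2 Convergence analysis

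**Theorem 2.** *Let all players run EXP3 in a potential game, and assume (H1) and (4.1). For every player $i$, every $\delta\in(0,1]$ and every $U\in[16,\tau]$,*
$$\mathbb P\big(\operatorname{Gap}_i(X(\nu))\ge\delta\big)\le\frac{CQ\,(U+\log T)^2}{\delta^4\tau}+\frac{Cm_i\,(1+\log(\tau/U))}{c^3\log U\,\log\log U}.\tag{4.2}$$
*In particular, take (S1) or (S2) and $0<a<(1-\beta)/4$. Then the expected number of stages $n\le T$ at which $X(n)$ is not a $T^{-a}$-equilibrium is $O(T/\log\log T)$, and*
$$\mathcal R_T=O(T/\log\log T).$$
*The implied constants depend only on $M,c,\gamma_0,\beta$ and $a$.*

So the exceptional stages become rare slowly, but the gap at all other stages is polynomially small, with an exponent that does not depend on the game.

*Sketch of the proof.* If a profitable action has non-negligible probability, the profile must soon move. Movement is paid for by the potential, and this gives the first term of (4.2).

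The second term bounds the time that an action spends with negligible probability. Define its *depth* as $D=\log(\gamma_n/X_{ib}(n))$, and measure time in units of $\sum\gamma_n$. The depth decreases at a speed of order one. At rate $e^{-D}$, it jumps up by at most $e^D$. Reaching depth $z$ therefore requires a jump from depth about $\log z$ or more. Balancing the flows across level $z$ shows that the occupation density $p$ satisfies, roughly,
$$p(z)\lesssim p(\log z)/z.$$
Two iterations give the bound. □

With diffuse noise, the factor $U^2$ in (4.2) can be replaced by $U$.

**Theorem 3.** *In the setting of Theorem 2, assume also (H2). Then*
$$\mathbb P\big(\operatorname{Gap}_i(X(\nu))\ge\delta\big)\le\frac{Cm_iQ\,U\log^2T}{\kappa\,\delta^4\tau}+\frac{Cm_i\,(1+\log(\tau/U))}{c^3\log U\,\log\log U}.\tag{4.3}$$
*In particular, under (S1) or (S2),*
$$\mathcal R_T=O(T/\log T),$$
*with a constant that depends only on $M,c,\kappa,\gamma_0$ and $\beta$.*

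*Sketch of the proof.* We must exclude that an action is profitable precisely while it is deep. The key fact is that the EXP3 update of the unnormalized weights is nonexpansive in a suitable norm (Lemma 10). Hence the exact depth of a deep action has almost no influence on the play. Changing the single cost that caused its last jump turns "deep and profitable" into "shallow and profitable", and reduces the probability by a factor of at most $2U/\kappa$. □

The logarithmic rate belongs to the algorithm and is not an artifact of the proof.

**Theorem 4.** *Run EXP3 with (S1), for any fixed $\gamma_0>0$. For every large $T$, there is a $10^4\times2$ identical-interest game with costs in $[1/3,2/3]$ such that, for every law of the observations,*
$$\mathcal R_T\ge T/(\log T)^{1+o(1)}.$$

These games admit noise that satisfies (H2) with $\kappa=1/2$, so Theorem 3 is tight up to $(\log T)^{o(1)}$.

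The lower bound comes from one jump so large that an action disappears for the rest of the horizon. Implicit exploration removes such jumps and keeps the recovery mechanism.

**Theorem 5.** *Let all players run EXP3-IX in a potential game, and assume (H1) and (4.1). Then*
$$\mathbb E\operatorname{Gap}(X(\nu))\le C\big(Q\log^2(7T/\gamma_T^2)/\tau\big)^{1/4}.$$
*In particular, if $\gamma_n=1/\sqrt T$ and $T\ge4M^2/c^2$, then $\mathcal R_T\le CM^{3/4}T^{7/8}\sqrt{\log T}$.*

We end the section with two remarks. First, the dependence on the number of actions differs sharply between these results. The bounds (4.2) and (4.3) need horizons that are, respectively, doubly exponential and roughly exponential in $m_i$. Theorem 5 reaches accuracy $\delta$ in $\mathrm{poly}(M,1/c,1/\delta)$ stages, in contrast with the exponential full-information lower bound of [6]. Second, the exponent $7/8$ is weaker than the exponent $4/5$ of [11], but EXP3-IX keeps $O(\sqrt T)$ individual regret [16].

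## 5 Conclusion and perspectives

In potential games of fixed size with positive costs, plain EXP3 approaches equilibrium at a rate that is uniform in the payoffs. At the same step-size $\Theta(1/\sqrt T)$, more information or forced exploration destroys this property. With diffuse noise, the worst-case average gap of EXP3 is $(\log T)^{-1+o(1)}$.

Three questions remain. For noiseless observations, our bounds leave a gap between $T/(\log T)^{1+o(1)}$ and $T/\log\log T$. We do not know whether (H1) can be dropped without altering the observations. We also do not know whether a uniform rate holds for the last iterate.

## A Upper bounds

Throughout this appendix, $\varepsilon_n\equiv0$ and (H1), (4.1) hold. In particular, $\gamma_n\le1/4$. We write $\Delta$ for the increment from stage $n$ to stage $n+1$. There are four steps:

1. Estimate the effect of one stage (Lemma 6).
2. Show that actions of non-negligible probability are rarely profitable (Lemma 7).
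3. Bound the time spent recovering from large jumps (Lemmas 8 and 9).
4. Under (H2), compare deep profitable actions with shallow ones (Lemmas 10 and 11).

### A.1 One stage of play

Let $\lambda\in\{0,1/2\}$. Omitting the stage index, put
$$u_i=\frac{\gamma L_i}{X_{i\alpha_i}+\lambda\gamma},\qquad\psi_i=X_{i\alpha_i}(1-e^{-u_i}),\qquad V=\sum_{i,a}X_{ia}\,r_{ia}(X)^2.$$
The update then reads
$$X_{ia}(n+1)=\frac{X_{ia}\,e^{-u_i\mathbb 1\{\alpha_i=a\}}}{1-\psi_i},\qquad\text{equivalently}\qquad\Delta X_i=\frac{\psi_i}{1-\psi_i}(X_i-e_{\alpha_i}).\tag{A.1}$$

**Lemma 6.** *For every player $i$ and every $b\in\mathcal A_i$:*

*(a) $0\le\psi_i\le\gamma$ and $\mathbb E_n\psi_i\ge c\gamma/2$;*

*(b) $\mathbb E_n\Delta\log X_{ib}\ge\gamma\,r_{ib}(X)-M\gamma^2$;*

*(c) $\mathbb E_n\Delta f(X)\le-\gamma V+4M^2\gamma^2$ and $|\mathbb E_n\Delta r_{ib}(X)|\le\gamma\sqrt{NV}+4M^2\gamma^2$.*

*Proof.* From $u-u^2/2\le1-e^{-u}\le u$ and $\lambda\le1/2$ we get $\gamma L_i-\gamma^2/X_{i\alpha_i}\le\psi_i\le\gamma L_i$. Hence
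$$\gamma X_{ia}\ell_{ia}(X)-\gamma^2\le\mathbb E_n[\psi_i\mathbb 1\{\alpha_i=a\}]\le\gamma X_{ia}\ell_{ia}(X).\tag{A.2}$$
Summing over $a$ gives $\mathbb E_n\psi_i\ge\gamma\ell_i(X)-m_i\gamma^2$, which proves (a). Part (b) follows because $\Delta\log X_{ib}\ge\psi_i-u_i\mathbb 1\{\alpha_i=b\}$ and $\mathbb E_n[u_i\mathbb 1\{\alpha_i=b\}]\le\gamma\ell_{ib}(X)$.

By (A.1), $\|\Delta X_i\|_1\le3\gamma$. By (A.2), the vector $\mathbb E_n\Delta X_i$ differs from $(\gamma X_{ia}r_{ia})_a$ by at most $2m_i\gamma^2+\frac83\gamma^2\le4m_i\gamma^2$ in $\ell^1$ norm.

Let $F$ be multilinear, and suppose it changes by at most $2$ under unilateral deviations. Along the strategy space, its differential is bounded by the $\ell^1$ norm, and its second-order Taylor remainder is at most $\frac12\|\Delta X\|_1^2$. Since $N\le M/2$,
$$\Big|\mathbb E_n\Delta F-\gamma\sum_{j,a}X_{ja}r_{ja}\,\partial_{ja}F\Big|\le4M\gamma^2+\tfrac92N^2\gamma^2\le4M^2\gamma^2.$$
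For $F=f$, the sum equals $-V$, because $\sum_aX_{ja}r_{ja}=0$ and $\partial_{ja}f+r_{ja}$ does not depend on $a$. For $F=r_{ib}$, its absolute value is at most $\sum_{j,a}X_{ja}|r_{ja}|\le\sqrt{NV}$. □

### A.2 Actions of non-negligible probability

**Lemma 7.** *Let $\lambda\in\{0,1/2\}$, $H\ge1$ and $\delta\in(0,1]$. Then*
$$\mathbb P\big(\exists\,i,b:\ r_{ib}(X(\nu))\ge\delta\ \text{ and }\ X_{ib}(\nu)\ge e^{-H}\big)\le\frac{CQH^2}{\delta^4\tau}.$$

*Proof.* Summing the first bound of Lemma 6(c) gives
$$\sum_{n\le T}\gamma_n\mathbb EV(n)\le N+4M^2\sum_{n\le T}\gamma_n^2.\tag{A.3}$$
Put $t=2H/\delta$. Let $I_n\subset\{1,\dots,T\}$ be the shortest interval of stages that starts at $n$ and whose step-sizes sum to at least $t$. This sum $t_n$ lies in $[t,2t]$. The stages $n$ for which $I_n$ does not exist have total step-size less than $t$. For the other stages, set
$$J_n=\mathbb E_n\sum_{k\in I_n}\gamma_k\Big(\sqrt{NV(k)}+5M^2\gamma_k\Big).$$
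Since $\log X_{ib}\le0$, Lemma 6(b) gives
$$\sum_{k\in I_n}\gamma_k\,\mathbb E_nr_{ib}(X(k))\le-\log X_{ib}(n)+M\sum_{k\in I_n}\gamma_k^2.$$
Use Lemma 6(c) to compare each $\mathbb E_nr_{ib}(X(k))$ with $r_{ib}(X(n))$, and divide by $t_n\ge t\ge1$. This yields
$$r_{ib}(X(n))\le\frac{-\log X_{ib}(n)}{t}+J_n.$$
So at stage $n$, the event in the lemma implies $J_n\ge\delta/2$.

By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb EJ_n^2\le2t\sum_{k\in I_n}\gamma_k\big(2N\,\mathbb EV(k)+50M^4\gamma_k^2\big).$$
For each $k$, we have $\sum_{n:\,k\in I_n}\gamma_n\le2t$. With (A.3) and $M\gamma_k\le1$, this gives $\sum_n\gamma_n\mathbb EJ_n^2\le Ct^2Q$. By Markov's inequality, the probability in the lemma is at most $(t+Ct^2Q/\delta^2)/\tau$. □

**Proof of Theorem 5.** For $\lambda=1/2$ we have $u_i\le2$. By (A.1) and Lemma 6(a),
$$\mathbb E_n\frac1{X_{ib}(n+1)}\le\frac{1-c\gamma_n/2}{X_{ib}(n)}+e^2-1.$$
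Since $\gamma_n$ is nonincreasing, induction gives $\mathbb E[1/X_{ib}(n)]\le14/(c\gamma_n)$.

Take $H=\log(7T/\gamma_T^2)$. By Markov's inequality and (4.1), the probability that some $X_{ib}(\nu)$ is below $e^{-H}$ is at most $1/T$. Lemma 7 then gives
$$\mathbb P\big(\operatorname{Gap}(X(\nu))\ge\delta\big)\le\frac1T+\min\Big\{1,\frac{CQH^2}{\delta^4\tau}\Big\}.$$
Integrating over $\delta\in(0,1]$ proves the theorem. □

### A.3 The depth of an action

From now on $\lambda=0$. Fix a player $i$ and an action $b$, and drop the player index. Put
$$U_n=\gamma_n/X_b(n),\qquad D_n=\log U_n,$$
with the convention $\gamma_{T+1}=\gamma_T$. Then $D_1\le0$, and (A.1) gives
$$D_{n+1}\le D_n-\psi(n)+e^{D_n}\mathbb 1\{\alpha(n)=b\},\qquad\mathbb P(\alpha(n)=b\mid\mathcal F_n)=\gamma_ne^{-D_n}.\tag{A.4}$$
For a stopping time $\sigma\le T+1$, define
$$\pi(I)=\frac1\tau\,\mathbb E\sum_{n<\sigma}\gamma_n\mathbb 1\{D_n\in I\},\qquad p(z)=\sup_{z'\ge z}\pi([z',z'+1]).$$

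**Lemma 8.** *For $z\ge1$,*
$$p(z)\le\frac{13}{cz}\,p\big(\log(z/2)\big).$$
*Consequently, $p(z)\le C/(c^2z\log z)$ for $z\ge2$.*

*Proof.* Let $g(D)=\min\{(D-z+1)_+,2\}$. A jump from $D$ can make $g$ positive only if $D+e^D>z-1$. Since $D+1\le e^D$, this requires $D>\log(z/2)$. Therefore
$$g(D_{n+1})\le g(D_n)-\psi(n)\,\mathbb 1\{D_n\in[z,z+1]\}+2\cdot\mathbb 1\{\alpha(n)=b,\ D_n>\log(z/2)\}.$$
Sum over $n<\sigma$ and take expectations. Using $g(D_1)=0$, $g\ge0$, Lemma 6(a) and (A.4), we obtain
$$\frac c2\,\pi([z,z+1])\le2\int_{D>\log(z/2)}e^{-D}\,d\pi\le\frac{4\,p(\log(z/2))}{(1-e^{-1})\,z}.$$
The right side is nonincreasing in $z$, which gives the first claim. For the second, apply the first claim twice when $z\ge6$, and use $p\le1$. □

Suppose that $b$ is played at stage $k$. The *shadow* of $k$ is the set of stages $n\in(k,T]$ such that $\sum_{k<j<n}\psi(j)\le U_k$. If $k$ is the last stage before $n$ at which $b$ is played, then (A.1) gives
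$$X_b(n)\ge X_b(k)\exp\Big(-U_k+\sum_{k<j<n}\psi(j)\Big).\tag{A.5}$$
In particular, $X_b(n)\ge X_b(k)$ unless $n$ lies in the shadow of $k$.

**Lemma 9.** *For $U\in[16,\tau]$,*
$$\mathbb P(\nu\text{ lies in the shadow of some }k\text{ with }U_k\ge U)\le\frac{C\,(1+\log(\tau/U))}{c^3\log U\,\log\log U}.$$

*Proof.* Whether $n$ lies in the shadow of $k$ is $\mathcal F_n$-measurable. The sum of $\psi(n)$ over that shadow is at most $U_k+1/4$. By Lemma 6(a), if $U_k\ge U$, the expected total step-size of the shadow given $\mathcal F_{k+1}$ is at most $(3/c)\min\{U_k,\tau\}$.

Take $\sigma=T+1$. By (A.4) and a union bound over $k$, the probability in question is at most
$$\frac3c\int_{D\ge\log U}\min\{1,\tau e^{-D}\}\,d\pi\le\frac3c\,p(\log U)\big(\log(\tau/U)+3\big).$$
Lemma 8 completes the proof. □

**Proof of Theorem 2.** Since $\tau\ge16$, (4.1) gives $T\ge32M$. Let $\Omega$ be the event that, up to stage $T$, player $i$ never plays an action whose current probability is below $T^{-3}$. Then $\mathbb P(\Omega^c)\le m_i/T^2$.

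Work on $\Omega$, and let $n$ lie outside the shadows counted in Lemma 9. If $b$ has not yet been played, then $X_b(n)\ge1/m_i$. Otherwise, (A.5) gives $X_b(n)\ge T^{-3}e^{-U}$. Now apply Lemma 7 with $H=U+3\log T$, and apply Lemma 9 to each $b\in\mathcal A_i$. This proves (4.2), since $m_i/T^2$ is absorbed by its second term.

For the last assertions, take $\delta=T^{-a}$ and $U=T^{a'}$, where $a'>0$ and $2a'+4a<1-\beta$. The first term of (4.2) is then polynomially small, and the second is $O(1/\log\log T)$. Summing over the players finishes the proof. □

### A.4 Comparing deep and shallow actions

For a vector of weights $w$, write $|w|=\sum_aw_a$. When action $a$ is played and $t=\gamma L\in[0,1]$, EXP3 applies the map $\Psi_{a,t}$ that replaces $w_a$ by $w_a\exp(-t|w|/w_a)$ and fixes the other coordinates. Define the norm
$$\|d\|_*=\sum_a|d_a|+\Big|\sum_ad_a\Big|.$$

**Lemma 10.** *On the convex set $\{w\ge0,\ w_a>0\}$, the map $\Psi_{a,t}$ is nonexpansive for $\|\cdot\|_*$.*

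*Proof.* Put $u=t|w|/w_a$, $A=(1+u)e^{-u}$ and $B=te^{-u}$. Both $A$ and $B$ lie in $[0,1]$. Add to a vector $d$ the coordinate $d_0=-\sum_{a'}d_{a'}$, so that $\|d\|_*$ is the $\ell^1$ norm of the extended vector. The differential of $\Psi_{a,t}$ changes only two coordinates:
$$d_a'=A\,d_a+B\,d_0,\qquad d_0'=(1-A)\,d_a+(1-B)\,d_0.$$
Hence $|d_a'|+|d_0'|\le|d_a|+|d_0|$. Integrating along segments proves the claim. □

Let $\theta=T^{-6}$. We use two events:

- $\mathcal G_n$ is the event that $r_{ib}(X(n))\ge\delta/2$ and $X_b(n)\ge\theta/2$.
- $\mathcal B_n$ is the event that $r_{ib}(X(n))\ge\delta$ and $X_b(n)<\theta/2$, that every action played by $i$ before stage $n$ had probability at least $T^{-3}$, and that the last stage $k<n$ at which $b$ was played has $U_k\le U$.

**Lemma 11.** *Assume (H2), $T\ge64$ and $\delta\ge1/T$. Then $\mathbb P(\mathcal B_n)\le(2U/\kappa)\,\mathbb P(\mathcal G_n)$ for all $n\le T$.*

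*Proof.* Fix $k<n$. Condition on $\mathcal F_k$, on the action profile at stage $k$, and on the other players' observations at stage $k$. We may assume that $i$ plays $b$ at stage $k$, with $X_b(k)\ge T^{-3}$ and $U_k\le U$. The remaining variable $\zeta=L_i(k)$ has a law $\mu\ge\kappa\,\mathrm{Leb}$ on $[0,1]$.

Let $\omega$ list all actions and observations at stages $k+1,\dots,n-1$. We consider only lists in which $i$ does not play $b$. Given $\omega$, the other players' strategies up to stage $n$ do not depend on $\zeta$. Write $X^\zeta(j)$ for the strategy of player $i$. Given $\zeta$, the law of $\omega$ has density
$$\Pi_\zeta(\omega)=\prod_{k<j<n}X^\zeta_{\alpha_i(j)}(j)$$
with respect to a measure that does not depend on $\zeta$.

Fix $\omega$ and normalize the weights by $w(k)=X_i(k)$. At stages $k+1,\dots,n$, the weight of $b$ equals $w_b^\zeta=X_b(k)e^{-U_k\zeta}$. Let $w^\circ(j)$ and $X^\circ(j)$ be the weights and strategies obtained by setting this weight to zero and then following $\omega$. They do not depend on $\zeta$, and $|w^\circ(j)|\le1$ is nonincreasing in $j$. Lemma 10 gives
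$$\|w^\zeta(j)-w^\circ(j)\|_*\le2w^\zeta_b\qquad(k<j\le n).$$
Coordinate $b$ contributes $w_b^\zeta$ to this norm, so $|w^\zeta(n)|\le|w^\circ(n)|+w_b^\zeta$. Put $q_\zeta=w_b^\zeta/|w^\circ(n)|$. Since $\big\|w/|w|-w'/|w'|\big\|_1\le\|w-w'\|_*/|w'|$, we obtain
$$\|X^\zeta(j)-X^\circ(j)\|_1\le2q_\zeta\quad(k<j\le n),\qquad X_b^\zeta(n)\ge\frac{q_\zeta}{1+q_\zeta}.\tag{A.6}$$

Suppose that $(\zeta,\omega)\in\mathcal B_n$. Then $q_\zeta<\theta$ by (A.6), whereas $q_0\ge T^{-3}\ge e\theta$. Hence
$$I(\omega)=\{\zeta':\theta\le q_{\zeta'}\le e\theta\}$$
is an interval of length $1/U_k$ contained in $[0,1]$, and $\mu(I(\omega))\ge\kappa/U$.

Let $\zeta'\in I(\omega)$. By (A.6), $\|X^{\zeta'}(j)-X^\zeta(j)\|_1\le8\theta$ for $k<j\le n$, and $X_b^{\zeta'}(n)\ge\theta/2$. As $8\theta\le\delta/2$, it follows that $(\zeta',\omega)\in\mathcal G_n$. Moreover, every factor of $\Pi_\zeta(\omega)$ is at least $T^{-3}$, so
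$$\Pi_{\zeta'}(\omega)\ge(1-8T^{-3})^T\,\Pi_\zeta(\omega)\ge\tfrac12\Pi_\zeta(\omega).$$
Consequently, for every $\omega$,
$$\int\mathbb 1_{\mathcal B_n}\Pi_\zeta(\omega)\,\mu(d\zeta)\le\frac{2U}\kappa\int\mathbb 1_{\mathcal G_n}\Pi_{\zeta'}(\omega)\,\mu(d\zeta').$$
Integrate over $\omega$ and over the conditioning. This proves the claimed inequality with both events restricted to "$k$ is the last stage before $n$ at which $b$ is played". These restrictions are disjoint for different $k$, so we can sum over $k$. □

**Proof of Theorem 3.** We may assume $\delta\ge1/T$, since (4.3) is otherwise trivial. Suppose that $\Omega$ holds, that $r_{ib}(X(n))\ge\delta$, and that $\mathcal G_n$ fails. Then $X_b(n)<\theta/2$, so $b$ has been played before. By (A.5), $n$ lies in the shadow of the last such stage $k$. Either $U_k\ge U$, or $\mathcal B_n$ holds. Lemmas 9 and 11 therefore give
$$\mathbb P\big(r_{ib}(X(\nu))\ge\delta,\ \Omega\big)\le\Big(1+\frac{2U}\kappa\Big)\mathbb P(\mathcal G_\nu)+\frac{C\,(1+\log(\tau/U))}{c^3\log U\,\log\log U}.$$
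Bound $\mathbb P(\mathcal G_\nu)$ by Lemma 7 with $H=7\log T$. Summing over $b$ and adding $\mathbb P(\Omega^c)$ proves (4.3).

Finally, take $\delta=1/\log T$ and $U=\tau/\log^8T$. Since $Q=O(\log T)$, both terms of (4.3) are $O(1/\log T)$. Hence $\mathbb E\operatorname{Gap}(X(\nu))=O(1/\log T)$. □

## B Lower bounds

Theorems 1 and 4 use the same construction. Throughout, $\lambda=0$ and $T$ is large.

### B.1 A slowly drifting game

Player 1 has $m=10^4$ actions, among them $b$ and $b'$. Player 2 has actions $0$ and $1$. The common cost in the game $\Gamma$ is
$$\ell(\alpha)=\frac12-\rho\,\alpha_2+\frac14\begin{cases}5/8-\alpha_2&\text{if }\alpha_1=b,\\ 1/8+\alpha_2&\text{if }\alpha_1=b',\\ 0&\text{otherwise,}\end{cases}$$
where $\rho=K/\tau$ and $K\ge1$ is a constant. We call $b$ and $b'$ *special*, and the other actions *safe*.

The only role of $b'$ is to cancel the effect of player 1's exploration on player 2. When $\varepsilon_n\equiv0$, we also consider the game $\Gamma^\circ$ in which $b'$ is replaced by a safe action. Costs lie in $[1/3,4/5]$ for $\Gamma$ and in $[1/3,2/3]$ for $\Gamma^\circ$.

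Put $s_n=\rho\sum_{k<n}\gamma_k$. We arrange that
$$v:=\sum_{n:\,s_n\le3/4}\gamma_n^2\le10^{-9}.$$
Under (S1), this holds if $K$ is large in terms of $\gamma_0$. Under (S2) with $\beta>1/2$, it holds if $K=1$ and $\gamma_0$ is small.

Let $x_n$ be the mass of $P_1(n)$ on the special actions, and let $y_n=P_{21}(n)$. In both games, $|\ell_{20}(X(n))-\ell_{21}(X(n))-\rho|\le x_n/4$. Hence
$$\Big|\log\frac{y_n}{1-y_n}-s_n-S_n\Big|\le\frac14\sum_{k<n}\gamma_kx_k,\tag{B.1}$$
where $S_n$ is the martingale part of $Y_{21}(n)-Y_{20}(n)$.

We use two stopping times:

- $\sigma_2$ is the first $n$ such that $s_n>3/4$ or $\big|\log\frac{y_n}{1-y_n}-s_n\big|>1/10$;
- $\sigma_1$ is the minimum of $\sigma_2$ and the first $n$ such that $s_n>1/5$.

For $n<\sigma_2$, both actions of player 2 have probability at least $1/4$, and $X_{21}(n)\le\frac12+\frac14(s_n+\frac1{10})$. So for every special action $a$ and every safe action $a_0$,
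$$\ell_{1a}(X(n))-\ell_{1a_0}(X(n))\ge\frac{2-5s_n}{80}\qquad(n<\sigma_2).\tag{B.2}$$

All the estimators considered here are nonnegative and unbiased, and they satisfy $\mathbb E_n\hat\ell_{ia}^2\le1/X_{ia}\le2/P_{ia}$. The inequality $e^{-u}\le1-u+u^2/2$ then gives the usual regret estimate: for any fixed mixed strategy $q$,
$$\mathbb E_n\Delta\operatorname{KL}(q\,\|\,P_i)\le-\gamma_n\sum_a(P_{ia}(n)-q_a)\,\ell_{ia}(X(n))+m_i\gamma_n^2.\tag{B.3}$$

**Lemma 12.** *We have $\mathbb E\sum_{n<\sigma_1}\gamma_nx_n\le1/50$. The event*
$$\mathcal E=\Big\{\sum_{n<\sigma_1}\gamma_nx_n\le\tfrac1{10},\quad\max_{n\le\sigma_2}|S_n|\le\tfrac1{20}\Big\}$$
*has probability at least $3/4$. On $\mathcal E$, we have $s_{\sigma_1}>1/5$.*

*Proof.* Apply (B.3) with $q$ uniform on the safe actions. By (B.2),
$$\mathbb E\sum_{n<\sigma_1}\gamma_nx_n\le80\Big(\log\frac m{m-2}+mv\Big)\le\frac1{50}.$$
Before $\sigma_2$, the increments of $S$ have conditional variance at most $8\gamma_n^2$. The inequalities of Markov and Doob give $\mathbb P(\mathcal E^c)\le1/5+3200v\le1/4$.

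On $\mathcal E$, (B.1) bounds the deviation of the logit from $s_n$ by $3/40$ for all $n\le\sigma_1$. So $\sigma_1$ is not triggered by this deviation. □

### B.2 Proof of Theorem 1

We use $\Gamma$. Fix a safe action $a_0$ and a special action $a$. The martingale part of $Y_{1a_0}-Y_{1a}$ has variance at most $\sum_n\gamma_n^2$ with semi-bandit feedback, and at most $2m\sum_n\gamma_n^2/\varepsilon_n$ with bandit feedback. Both quantities are $o(\tau^2)$. By Doob's inequality, there is an event $\mathcal E'\subset\mathcal E$ of probability at least $1/2$ on which these martingales are uniformly $o(\tau)$, for both special actions.

Work on $\mathcal E'$. For $\sigma_1\le n\le\sigma_2$, we have $s_n\in[0.2,0.76]$. By (B.2),
$$Y_{1a_0}(n)-Y_{1a}(n)\ge\frac1\rho\int_0^{s_n}\frac{2-5s}{80}\,ds-o(\tau)=\frac{\tau\,s_n(4-5s_n)}{160K}-o(\tau)\ge\frac{\tau}{2000K}.$$
Thus $x_n\le2e^{-\tau/(2000K)}$ at these stages. By (B.1), the deviation of the logit stays below $3/40+o(1)$ up to and including stage $\sigma_2$. Hence $s_{\sigma_2}>3/4$.

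There are $\Omega(T)$ stages with $s_n\in[0.7,0.75]$. At each of them, $y_n\ge1/(1+e^{-0.6})>0.645$. There are two cases.

- If $\varepsilon_n\le1/100$, then $X_{21}(n)\ge0.64$. Action $b$ is then the best response and beats the safe actions by at least $0.015/4$. The safe actions carry probability at least $1/2$.
- If $\varepsilon_n>1/100$, then $b'$ has probability at least $1/(100m)$. It is worse than the safe actions by at least $1/32$.

In both cases $\operatorname{Gap}(X(n))\ge1/(3200m)$, so $\mathcal R_T=\Omega(T)$. □

### B.3 Proof of Theorem 4

We use $\Gamma^\circ$ and EXP3 with $\gamma=\gamma_0/\sqrt T$, so that $\gamma\tau=\gamma_0^2$. Increase $K$ so that $K\ge10(\log3+2\gamma_0^2)$. Constants in this subsection may depend on $\gamma_0$.

Define $D_n$, $\pi$ and $p$ as in Section A.3, for the action $b$ and the stopping time $\sigma_1$. The depth decreases by at most $-\log(1-\gamma)\le2\gamma$ per stage. Consider the event
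$$\mathcal D=\{D_n\ge3\tau\text{ for some }n\le\sigma_1\}.$$
Once the depth reaches $3\tau$, it stays at least $\tau$ until stage $T$.

**Lemma 13.** $\mathbb P(\mathcal D)\ge(\log T)^{-1-o(1)}$.

*Proof.* We may assume that $\mathbb P(\mathcal D)\le1/(28K)$.

*Step 1: some bounded depth is visited often.* By Lemma 12, the total mass of $\pi$ is at least $1/(7K)$, and
$$\int e^{-D}\,d\pi=\frac1{\gamma\tau}\,\mathbb E\sum_{n<\sigma_1}\gamma x_n\le\frac1{\gamma_0^2}.$$
So there is a constant $z_0\ge1$ with $\pi((-\infty,-z_0))\le1/(14K)$. Since $\pi([3\tau,\infty))\le\mathbb P(\mathcal D)$, we get
$$\pi([-z_0,3\tau])\ge1/(28K).$$

Let $p^*=p(-z_0)$. Lemma 8 with $c=1/3$ gives $p(z)\le39p^*/z$ for $z\ge1$. A second application gives $p(z)=O(p^*/(z\log z))$ for $z\ge6$. Summing the second bound over unit intervals shows that $p^*=\Omega(1/\log\log T)$. The first bound shows that $p(80)<p^*/2$.

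Put $h=e^{-z_0}/20$ and $\pi_h(z)=\pi([z,z+h])$. It follows that some $z_1\in[-z_0,81]$ satisfies
$$\pi_h(z_1)=\Omega(1/\log\log T).$$

*Step 2: visits to one depth force visits to greater depths.* Let $z\ge-z_0$. Call a stage $n<\sigma_1$ a *fall from $z$* if $D_n\in[z,z+h]$, action $b$ is played, and $L_1(n)\ge1/4$. An observation in $[0,1]$ with mean at least $1/3$ is at least $1/4$ with probability at least $1/9$. By (A.4),
$$\mathbb E[\text{number of falls from }z]\ge\tfrac19\,\tau e^{-z-1}\pi_h(z).\tag{B.4}$$
After a fall, the depth is at least $z+e^z/4-2\gamma\ge z+e^z/5$.

Suppose that $z+h<z'$ and $z'+h<z+e^z/5$. Between two consecutive falls from $z$, the depth must decrease through $[z',z'+h]$. It spends at least $h/(4\gamma)$ stages in that interval. Therefore
$$\pi_h(z')\ge\frac h4\Big(\frac{e^{-z-1}}9\,\pi_h(z)-\frac1\tau\Big).\tag{B.5}$$
The choice $z'=z+2h$ is always allowed.

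*Step 3: iteration.* Define
$$Z_1=\log(20\tau),\qquad Z_2=\log(20Z_1),\qquad Z_3=\log(20Z_2).$$
We apply (B.5) in three phases.

- Starting at $z_1$, use steps of length $2h$ until the level first exceeds $Z_3$. This costs a factor $\exp(-O(Z_3^2))=(\log T)^{-o(1)}$.
- Use one step to reach $Z_2$. This costs a factor $\Omega(1/\log\log T)$.
- Use one step from $Z_2$ to $Z_1$. This costs a factor $\Omega(1/\log T)$.

The terms $1/\tau$ are negligible throughout. Hence $\pi_h(Z_1)\ge(\log T)^{-1-o(1)}$.

A fall from $Z_1$ takes the depth above $4\tau$. It therefore implies $\mathcal D$ and can occur at most once. By (B.4), $\mathbb P(\mathcal D)\ge\pi_h(Z_1)/(180e)$. □

To finish the proof of Theorem 4, work on $\mathcal D$ and let $n^*\le\sigma_1\le T/2$ be the first stage with $D_{n^*}\ge3\tau$. Since $n^*-1<\sigma_2$ and strategies move by at most $3\gamma$ per stage, we have $y_{n^*}\ge1/3$.

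In $\Gamma^\circ$, the inequality $\ell_{20}-\ell_{21}\ge\rho$ holds at every profile. Apply (B.3) to player 2 from stage $n^*$ onward, with $q$ concentrated on action $1$. Since $\gamma\rho=K/T$,
$$\mathbb E\Big[\sum_{n=n^*}^T(1-y_n)\,\Big|\,\mathcal F_{n^*}\Big]\le\frac TK\,(\log3+2\gamma_0^2)\le\frac T{10}.$$
At all these stages $x_n\le\gamma e^{-\tau}\le1/2$, so
$$\operatorname{Gap}(X(n))\ge\frac{(1-x_n)(y_n-5/8)_+}4\ge\frac{3/8-(1-y_n)}8.$$
On $\mathcal D$, the conditional expected sum of the gaps is therefore at least $(3T/16-T/10)/8\ge T/100$. By Lemma 13,
$$\mathcal R_T\ge\frac T{100}\,\mathbb P(\mathcal D)\ge\frac{T}{(\log T)^{1+o(1)}}.\qquad\square$$
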